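# Score Matching with Frozen Slices

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized sliced score matching compares scores along the gradients of random nonlinear functions, which are redrawn throughout training. We ask what happens if a few such slices are chosen once and never redrawn. In $\mathbb R^n$, fewer than $n$ frozen linear slices cannot identify a density, but almost every pair of quadratic slices identifies all positive $C^1$ densities. We determine how the stability of this identification depends on the dimension. First, the best stability constant attainable with $k$ quadratic slices is $n^{\Theta(\lceil\log_2\log_k n\rceil)}$ when the data mean ranges over a ball of sufficiently large polynomial radius. The upper bound is explicit, and the lower bound extends to all polynomial slices. Second, for two random quadratic slices of the kind used by Robbins, together with one linear slice, the constant at the standard Gaussian is $n^{\Theta(\log\log n)}$ with high probability.

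## 1 Introduction

Score matching [6] fits an unnormalized model $q$ to a data density $p$ by comparing $\nabla\log q$ with $\nabla\log p$. Sliced score matching [19] reduces its cost by comparing only random linear projections of these vectors. Robbins [18] introduced generalized sliced score matching (GSSM), which projects onto the gradient of a random smooth function $v$, called a slice. If $v$ is uniform on a fixed list $v_1,\dots,v_k$, the GSSM objective is, up to an additive constant and a factor $2k$,

$$
D_v(p\|q)=\sum_{i=1}^k\int\Big(\nabla v_i^\top\nabla\log\frac qp\Big)^2p\,dx .
$$

The usual consistency argument needs the projection directions to span $\mathbb R^n$ at every point, which is impossible when $k<n$. Nonlinear slices offer another mechanism. A function annihilated by two vector fields is also annihilated by their Lie bracket, and the gradients of nonlinear slices need not commute. This raises a question with no counterpart for linear slices: *how few frozen slices suffice, and how small must their loss be to certify that the model is accurate?*

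The qualitative answer, two, is close to classical facts about Lie algebras. Our subject is the quantitative answer in high dimension. The contributions are as follows.

1. **Stability with few slices.** We construct $k\ge2$ quadratic slices whose loss controls the error in $\log q$, with a constant whose exponent is of order $\lceil\log_2\log_k n\rceil$.
2. **A matching lower bound.** No $k$ polynomial slices do better. No genericity or conditioning assumption is needed.
3. **Random quadratic slices.** For the ensemble of [18], with one linear slice added, the constant at the standard Gaussian is $n^{\Theta(\log\log n)}$.

## 2 Main Result

Throughout, $n\ge4$, and $C,c$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and its operator norm. We regard $X_i=\nabla v_i$ as a derivation and put

$$
\mathcal E_p(f)=\sum_i\int (X_if)^2p\,dx,\qquad\text{so that}\qquad D_v(p\|q)=\mathcal E_p\big(\log (q/p)\big).
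$$

### 2.1 Assumptions

**Assumption 1 (Regular Data).** The density $p$ is positive and $C^1$ on $\mathbb R^n$. The set $U$ is open and nonempty, and $R,L,C_P\ge1$ satisfy:

- $U\subset B(0,R)$;
- $|\nabla\log p|\le L$ within distance $1/L$ of $U$;
- the conditional law $p_U=p(\cdot\mid U)$ satisfies $\operatorname{Var}_{p_U}f\le C_P\,\mathbb E_{p_U}|\nabla f|^2$ for all $f\in C^1(\mathbb R^n)$.

We compare families of slices on Gaussian data. For $p=\mathcal N(\mu,I)$ and $U=B(\mu,2\sqrt n)$, define the **price**

$$
K(v,\mu)=\frac1n\sum_i\mathbb E_p|\nabla v_i|^2\cdot\sup_f\frac{\operatorname{Var}_{p_U}f}{\mathcal E_p(f)},
$$

where $f\in C^1(\mathbb R^n)$ is nonconstant on $U$. The first factor makes the price invariant under a common rescaling of the slices.

For this $p$ and $U$ we have $p(U)\ge3/4$, and we may take $L=3\sqrt n$. We may also take $C_P=1$, because a standard Gaussian conditioned on a convex set has Poincaré constant at most one [2]. Ordinary score matching uses the $n$ coordinate slices, so its price is at most $4/3$.

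### 2.2 The Price of Frozen Slices

**Theorem 1 (Price of Frozen Slices).** *Let $2\le k<n$ and $s=\lceil\log_2\log_k n\rceil$.*

*(a) There are explicit slices $v_i(x)=\frac12x^\top A_ix+b_i^\top x$, $1\le i\le k$, with $|A_i|,|b_i|\le1$, such that under Assumption 1 every $f\in C^1(\mathbb R^n)$ satisfies*

$$
\operatorname{Var}_{p_U}f\le\frac{C_P}{p(U)}\,\big(n^CRL\big)^{2s+C}\,\mathcal E_p(f).\tag{1}
$$

*(b) Let $v_1,\dots,v_k$ be any polynomials of degree at most $d$, not all constant. For every $R\ge(nd)^C$ there is $\mu$ with $|\mu|\le R$ and*

$$
K(v,\mu)\ge\big(R/(nd)^C\big)^{2s}.
$$

**Remark 1.** For $f=\log(q/p)$, the left side of (1) is the mean squared error of the model's log-density on $U$, modulo an additive constant. The slices in (a) do not depend on $p$, and $q$ need only be positive and $C^1$.

*Proof.* For (a), we write every small translation as a product of flows of the $X_i$ whose partial products stay near the identity. Each level of nested commutators costs a polynomial factor, and $s+C$ levels suffice. For (b), the rank of the brackets can at most square from one level to the next. This leaves room for a nearly linear $f$ such that every $X_if$ vanishes to order $s$. The full proofs are in Appendices A and B. ∎

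### 2.3 Special Cases

**Corollary 1 (Minimax Price).** *For $a\ge C$, with the infimum taken over $k$ quadratic slices that are not all constant,*

$$
n^{cas}\le\inf_v\sup_{|\mu|\le n^a}K(v,\mu)\le n^{Cas}.
$$

*For fixed $a$, the minimax price of two slices is therefore $n^{\Theta(\log\log n)}$. The minimax price of $k$ slices is polynomial in $n$ if and only if $k\ge n^{\Omega(1)}$.*

*Proof.* Apply (b) with $d=2$ and $R=n^a$. Apply (a) with $R=n^a+2\sqrt n$, noting that $\mathbb E_p|\nabla v_i|^2\le2(1+|\mu|^2+n)$. ∎

**Corollary 2 (Two Slices Identify Every Density).** *For Lebesgue-almost every pair of quadratic slices, $D_v(p\|q)=0$ implies $p=q$ for all positive $C^1$ densities $p,q$.*

The proof is in Appendix A.3.

## 3 Applications

### 3.1 Random Quadratic Slices

The experiments in [18] use $v(x)=\frac12x^\top Ax+b^\top x$. Here $A$ is symmetric, with independent centered Gaussian entries of variance $2/\sqrt n$ on the diagonal and $1/\sqrt n$ above it. The vector $b$ is independent of $A$ and Rademacher. We also allow $b$ to be standard Gaussian.

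**Theorem 2 (Random Frozen Slices).** *Draw $v_1,v_2$ independently from this ensemble, and let $v_0(x)=b_0^\top x$ for an independent copy $b_0$ of $b$. With probability tending to one as $n\to\infty$, the family $v=(v_0,v_1,v_2)$ has the following properties.*

*(a) Inequality (1) holds with $s=\lceil\log_2\log_2n\rceil$, simultaneously for all data satisfying Assumption 1.*

*(b) At the standard Gaussian,*

$$
n^{c\log\log n}\le K(v,0)\le n^{C\log\log n}.
$$

*The lower bound also holds for the pair $(v_1,v_2)$.*

In Theorem 1(b), the mean of the data is chosen after the slices. Here the price is superpolynomial even for centered, whitened Gaussian data. The proof is in Appendix C.

### 3.2 Total Variation Guarantees

**Corollary 3.** *Take the slices of Theorem 1(a) or Theorem 2(a), and suppose that the model $q$ satisfies Assumption 1. Then every positive $C^1$ density $p$ satisfies*

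$$
\operatorname{TV}(p_U,q_U)^2\le\frac{C_P}{4p(U)}\big(n^CRL\big)^{2s+C}D_v(p\|q).
$$

*Proof.* Apply (1) to $q$ and $f=\sqrt{p/q}$. Then $\mathcal E_q(f)=D_v(p\|q)/4$, and

$$
\operatorname{Var}_{q_U}f=\frac{p(U)}{q(U)}\Big(1-\big({\textstyle\int}\sqrt{p_Uq_U}\big)^2\Big)\ge\frac{p(U)}{q(U)}\operatorname{TV}(p_U,q_U)^2.\qquad∎
$$

## 4 Examples

### 4.1 Too Few Slices

Fewer than $n$ linear slices annihilate a nonzero linear function $h$. Then $q\propto p\exp(\tanh h)$ differs from $p$ and has zero loss.

A single quadratic slice fails in the same way if its matrix is invertible and indefinite. In suitable affine coordinates its gradient is $\sum_j\lambda_jy_j\partial_j$, with $\lambda_1>0>\lambda_2$. This field annihilates $h=|y_1|^\alpha|y_2|^\beta$ whenever $\alpha,\beta>1$ and $\alpha\lambda_1+\beta\lambda_2=0$.

### 4.2 One Level of Brackets

The mechanism is already visible in $\mathbb R^3$. Let $v_1=x_1$ and $v_2=Rx_2+x_1x_3$. Then

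$$
X_1=\partial_1,\qquad X_2=x_3\partial_1+R\partial_2+x_1\partial_3,\qquad[X_1,X_2]=\partial_3 .
$$

Only constants are annihilated by both slices. However, $f=x_3$ has energy $1$ under the standard Gaussian, while $\mathbb E|X_2|^2\ge R^2$. The price is thus at least $cR^2$. In Theorem 1 a factor of this kind is paid once for each level of nesting.

## 5 Discussion

A bounded number of nonlinear slices can replace resampling at the population level. The loss in stability is superpolynomial, but its exponent grows only like $\log\log n$.

### 5.1 Related Work

GSSM and its quadratic ensemble are due to Robbins [18]. Consistency results for sliced score matching [19] and diffusion score matching [1] assume a weight matrix of full rank. Lyu [14] allows general linear operators, with identifiability imposed as a condition on the operator. Koehler, Heckett and Risteski [12] relate the accuracy of score matching to Poincaré and log-Sobolev constants, and our definition of the price follows their viewpoint.

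Control by iterated brackets goes back to Chow [3] and Hörmander [5]. The closest analytic results are the ball–box theorem [16] and Jerison's Poincaré inequality [7]; see also [15]. They are governed by the number $r$ of letters needed in a spanning family of brackets, which is at least $\log_k(n/2)$. Applied directly, they give an exponent of order $r$ in (1), with constants whose dependence on $n$ is unspecified. Our exponent is of order $\log r$ at most, the constants are polynomial at each level, and there is a matching lower bound.

Kuranishi [13] showed that semisimple Lie algebras have two generators. Klep and Špenko [11] showed that words of logarithmic length in generic matrices span the matrix algebra, and Jia and Capel [8] consider the analogous length for Lie algebras. Corollary 2 is in the spirit of these results. Theorems 1 and 2 also require control of nesting depth and conditioning.

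Several of our techniques are borrowed. Recursive group commutators appear in the Solovay–Kitaev algorithm [4]. Generating a large matrix group from a few block elementary matrices is as in Kassabov [9]. The spaces $\Delta_j$ below form the classical derived flag, and Lemma 1 is a finite-order version of the radial proof of Frobenius' theorem. The exploration in Appendix C is a branching form of Gaussian tridiagonalization [20].

### 5.2 Limitations

- **Population Loss:** We prove no sample complexity bounds. The model score must also be a gradient, since $k<n$ slices cannot identify an unconstrained vector field.
- **Localization:** Inequality (1) measures error on a bounded set.
- **Exactly Two Random Slices:** Without $v_0$ we prove the lower bound of Theorem 2 and, for Gaussian $b$, almost sure identifiability. We do not prove the matching upper bound.
- **Large Constants:** The constants are not optimized, and the bounds are not useful numerically in the dimensions tested in [18].

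### 5.3 Future Directions

It would be natural to remove the linear slice from Theorem 2(a). It also remains to determine the price when quadratic slices may be adapted to the data.

## Appendix A. Proof of the Upper Bound

For any family of slices, define sets of nested brackets by

$$
\mathcal B_0=\{X_i\},\qquad\mathcal B_{j+1}=\mathcal B_j\cup\{\tfrac12[Y,Z]:Y,Z\in\mathcal B_j\}.
$$

We identify the affine field $Ax+b$ with the matrix $\begin{pmatrix}A&b\\0&0\end{pmatrix}$. These matrices form a Lie algebra $\mathfrak a$, and those with $A=0$ form the translations $\mathfrak t$. The flow of $X$ is $\exp(\tau X)$ acting on $(x,1)$. Brackets of fields agree with matrix commutators up to a sign, which does not affect $\mathcal B_j$. If all $|X_i|\le1$, then every member of $\mathcal B_j$ has norm at most one.

Say that $W\in\mathfrak a$ has *depth $j$ and cost $M$* if $W=\sum c_\alpha Z_\alpha$ with $Z_\alpha\in\mathcal B_j$ and $\sum\max(1,|c_\alpha|)\le M$. The commutator of two elements of depth $j$ and costs $M,M'$ has depth $j+1$ and cost $2MM'$.

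### A.1 From Brackets to Stability

**Proposition 1.** *Let $X_i\in\mathfrak a$ have norm at most one, and let $t\ge1$ and $M\ge n$. Assume one of the following:*

*(i) every matrix unit in $\mathfrak a$ has depth $t$ and cost $M$;*

*(ii) every matrix unit in $\mathfrak t$ has depth $t$ and cost $M$, using only brackets in which a linear slice occurs.*

*Then, under Assumption 1,*

$$
\operatorname{Var}_{p_U}f\le\frac{C_P}{p(U)}(C^tM^CRL)^{2t}\mathcal E_p(f).
$$

*Proof.* Let $\mathfrak h=\mathfrak a$ in case (i) and $\mathfrak h=\mathfrak t$ in case (ii). Put $M'=n(n+1)M$. Expanding in matrix units, we can write each $W\in\mathfrak h$ as $\sum_\alpha c_\alpha(W)Z_\alpha$. This sum has at most $M'$ terms, the $c_\alpha$ are linear, and $\sum|c_\alpha(W)|\le M'|W|$.

Let $\kappa_j=C_0^{j+1}$ for a large absolute constant $C_0$. Choose $\varepsilon=1/(2m)$, with $m$ an integer, so that $1/\varepsilon$ lies between $C_1\kappa_tM'RL$ and twice that number. Here $C_1$ is another large absolute constant.

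A *move* is a product $\exp(\tau_lX_{i_l})\cdots\exp(\tau_1X_{i_1})$. Running its factors in turn at unit speed gives a path $g(\tau)$ starting at $I$. Its *length* is $\sum|\tau_j|$, and its *width* is $\sup_\tau|g(\tau)-I|$. Inverting a move of small width preserves its length and increases its width by at most an absolute factor.

**Step 1: Approximating a bracket.** We claim that for $j\le t$, $Z\in\mathcal B_j$ and $|a|\le\varepsilon$ there is a move $g_Z(a)$, continuous in $a$, such that

$$
|g_Z(a)-I-aZ|\le\kappa_j\varepsilon|a|,\qquad\text{width}\le\kappa_j\varepsilon,\qquad\text{length}\le\varepsilon(2/\varepsilon)^j.
$$

For $j=0$, take $\exp(aZ)$. Given $Y,Z\in\mathcal B_j$, put $g=g_Y(a)$ and $h=g_Z(\varepsilon)$. Then

$$
ghg^{-1}h^{-1}-I=[g-I,h-I]\,g^{-1}h^{-1}=a\varepsilon[Y,Z]+O(\kappa_j\varepsilon^2|a|).
$$

Define $g_{\frac12[Y,Z]}(a)$ to be the $m$-th power of this commutator. It equals $I+\frac a2[Y,Z]+O(\kappa_j\varepsilon|a|)$. All intermediate powers are within $O(|a|)$ of $I$, so its width is $O(\kappa_j\varepsilon)$. The length bound is multiplied by $4m=2/\varepsilon$. All implied constants are absolute, so the claim follows if $C_0$ is large.

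**Step 2: Exact translations.** For $W\in\mathfrak h$ with $|W|\le\varepsilon/M'$, let $\Gamma(W)=\prod_\alpha g_{Z_\alpha}(c_\alpha(W))$. Then

$$
|\Gamma(W)-I-W|\le C\kappa_t\varepsilon M'|W|\le|W|/2 .
$$

Moreover, $\Gamma(W)-I\in\mathfrak h$. In case (ii) this holds because translations form a normal subgroup, so every factor is a translation.

Put $r=\varepsilon/(2M')$, and let $T\in\mathfrak t$ have $|T|\le r$. The continuous map $W\mapsto T+W-(\Gamma(W)-I)$ sends the ball of radius $2r$ in $\mathfrak h$ into itself. By Brouwer's theorem, $\Gamma(W)=I+T$ for some $W$. Thus every translation by $|h|\le r$ is a move of length at most $\Lambda=M'\varepsilon(2/\varepsilon)^t$. Its width is at most $C\kappa_t\varepsilon$, because the partial products in $\Gamma(W)$ are within $O(\varepsilon)$ of $I$.

**Step 3: Integration.** Let $g(\tau)$ be the path of this move. Our choice of $\varepsilon$ gives $\det g(\tau)\ge1/2$, and $|g(\tau)x-x|\le1/L$ for $x\in U$. Hence $p(x)\le3p(g(\tau)x)$ on $U$, and a change of variables gives

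$$
\int_U(X_if)^2(g(\tau)x)\,p(x)\,dx\le6\,\mathcal E_p(f).
$$

The difference $f(x+h)-f(x)$ is the integral of $\pm X_{i(\tau)}f$ along the path. By Minkowski's inequality,

$$
\|f(\cdot+h)-f\|_{L^2(p_U)}\le\eta:=\Lambda\sqrt{6\,\mathcal E_p(f)/p(U)}\qquad(|h|\le r).
$$

Let $\varphi$ be the probability density proportional to $(r-|h|)_+$. It satisfies $\int\nabla\varphi=0$ and $\int|\nabla\varphi|=(n+1)/r$. Therefore, in $L^2(p_U)$,

$$
\|f-f*\varphi\|\le\eta,\qquad\|\nabla(f*\varphi)\|\le(n+1)\eta/r.
$$

The Poincaré inequality for $f*\varphi$ gives $(\operatorname{Var}_{p_U}f)^{1/2}\le3n\sqrt{C_P}\,\eta/r$. Since $\Lambda/r=2M'^2(2/\varepsilon)^t$, the proposition follows. ∎

### A.2 Proof of Theorem 1(a)

Let $m=\lfloor n/4\rfloor$. Split the coordinates into four *main blocks* of size $m$, numbered $1,\dots,4$, and at most three singleton blocks, numbered from $5$. The homogeneous coordinate is block $0$. Each main block has basis $e_0,\dots,e_{m-1}$, and we call the first coordinate of block $1$ the *hub*.

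For $0\le a<k$, define $T_ae_j=e_{kj+a}$ if $kj+a<m$, and $T_ae_j=0$ otherwise. The slices are specified as follows.

- $A_1$ equals $(2^j-1)I$ on the diagonal block $j$.
- $A_2$ has $I$ in blocks $(1,2),(1,3),(1,4)$. It has $T_0$, $T_1$ and $e_0e_0^\top$ in blocks $(2,3)$, $(2,4)$ and $(3,4)$, respectively. It has an entry $1$ joining the hub to each singleton.
- $b_2$ is the unit vector of the hub.
- For $i\ge3$, $A_i$ has $T_{i-1}$ in block $(2,3)$.

Complete the matrices by symmetry and set all other entries to zero. Divide everything by $128$, so that $|X_i|\le1$.

The map $[X_1,\cdot]$ multiplies block $(i,j)$ by $(2^i-2^j)/128$. These numbers are distinct for distinct ordered pairs with $i\ne j$. By Lagrange interpolation, each individual block of $X_2,\dots,X_k$ has depth $C$ and cost $C$.

Write $E_{ij}(S)$ for the matrix with $S$ in block $(i,j)$ and zeros elsewhere. For distinct $i,j,l$,

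$$
[E_{ij}(S),E_{jl}(S')]=E_{il}(SS').\tag{2}
$$

Let $\mathcal S=\{I,e_0e_0^\top\}\cup\{T_a,T_a^\top:0\le a<k\}$. Using the identity blocks in (2), we obtain $E_{ij}(S)$ at depth $C$ and cost $C$, for all $S\in\mathcal S$ and all distinct main blocks $i,j$. By induction with (2), if $S$ is a product of $2^l$ members of $\mathcal S$, then $E_{ij}(S)$ has depth $C+l$ and cost $\frac12(2C)^{2^l}$.

Since $m\le k^{2^s}$, the base-$k$ digits of $j$ express $e_j$ as a product of $2^s$ matrices $T_a$ applied to $e_0$. So every $e_je_{j'}^\top$ is a product of $2^{s+2}$ members of $\mathcal S$, after padding with $I$. As $2^s\le2\log_2n$, every matrix unit joining distinct main blocks has depth $s+C$ and cost $n^C$.

We also have the units joining the hub and the singletons in both directions, and the unit from the hub to the homogeneous coordinate. Every other off-diagonal unit $e_{xy}\in\mathfrak a$ is an iterated commutator of at most three available units.

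Finally, $[e_{xy},e_{yx}]=e_{xx}-e_{yy}$ for $x,y\le n$. The diagonal matrix $X_1$ has trace at least $n/128$, and combining it with these differences gives each $e_{xx}$. Hence Proposition 1(i) applies with $t=s+C$ and $M=n^C$. Since $C^t\le n^{O(1)}$, this proves (1). ∎

### A.3 Proof of Corollary 2

For the explicit pair, $\mathcal B_{s+C}$ spans $\mathfrak a$. A minor witnessing this is a nonzero polynomial in the coefficients of the slices, so almost every pair has the same spanning property. After rescaling such a pair, Proposition 1(i) holds with some finite $M$.

Every positive $C^1$ density satisfies Assumption 1 on every ball, with suitable constants. Thus $D_v(p\|q)=0$ forces $\log(q/p)$ to be constant on every ball, and $p=q$. ∎

## Appendix B. Proof of the Lower Bound

For polynomial slices and $z\in\mathbb C^n$, let $\Delta_j(z)$ be the complex span of $\{Z(z):Z\in\mathcal B_j\}$.

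### B.1 Approximate First Integrals

**Lemma 1.** *Let $\|\cdot\|$ be the norm on $\mathbb C^n$ induced by an inner product on $\mathbb R^n$. Let $\rho>0$, $t\ge1$ and $\theta=3^t$. Let $P_j$ be the Euclidean orthogonal projection onto $\Delta_j(0)$.*

*Suppose that for each $j<t$ there is a holomorphic matrix function $F_j$ on $\{\|z\|<\rho\}$, real for real $z$, with range $\Delta_j(z)$ and*

$$
P_jF_j=P_j,\qquad F_jP_j=F_j,\qquad\|F_j(z)\|\le2.
$$

*Let $e\in\mathbb R^n$ be orthogonal to $\Delta_{t-1}(0)$, with $|e^\top z|\le\|z\|$ for all $z$. Then there is a smooth real function $f$, supported in $\{\|z\|\le\rho\}$, such that for all $z\in\mathbb R^n$,*

$$
|f(z)-e^\top z|\le C\theta^2\frac{\|z\|^2}\rho,\qquad|X_if(z)|\le C\theta\Big(\frac{C\theta\|z\|}\rho\Big)^t\|X_i(z)\|.\tag{3}
$$

*Proof.* The hypotheses imply that $F_j(z)$ is a projection of constant rank and that $F_j(0)=P_j$. For $\|z\|<\rho/3$, solve

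$$
\zeta'(\tau)=-F_j(\zeta(\tau))\,z,\qquad\zeta(0)=z,
$$

and set $\pi_j(z)=\zeta(1)$. The map $\pi_j$ is holomorphic, satisfies $\|\pi_j(z)\|\le3\|z\|$, and has derivative $I-P_j$ at $0$.

Since $P_j\zeta(\tau)=(1-\tau)P_jz$, the solution started at $\zeta(\tau)$ is a reparametrization of the rest of the same path. So $\pi_j$ is constant along this path, and the field $\mathcal R(z)=F_j(z)z$ annihilates $\pi_j$.

*Claim.* Let $g$ be holomorphic near $0$, with $Zg=O(|z|^m)$ for all $Z\in\mathcal B_{j+1}$. Then $h=g\circ\pi_j$ satisfies $Zh=O(|z|^{m+1})$ for all $Z\in\mathcal B_j$.

To prove the claim, take a real orthonormal basis $(u_a)$ of $\Delta_j(0)$. Put $y_a=u_a^\top z$ and $Y_a=F_j(z)u_a$, so that $Y_ay_b=\delta_{ab}$ and $\mathcal R=\sum y_aY_a$. By constancy of rank, near $0$ the $Y_a$ are holomorphic combinations of members of $\mathcal B_j$, and conversely. Hence each $[Y_a,Y_b]$ is a holomorphic combination of members of $\mathcal B_{j+1}$.

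We have

$$
h(z)-g(z)=-\int_0^1\sum_ay_a(z)\,(Y_ag)(\zeta(\tau))\,d\tau=O(|z|^{m+1}).
$$

Therefore $Zh=O(|z|^m)$ for $Z\in\mathcal B_{j+1}$. Applying $Y_b$ to the identity $\mathcal Rh=0$ gives

$$
(1+\mathcal R)Y_bh=\sum_ay_a[Y_a,Y_b]h=O(|z|^{m+1}).
$$

The linear part of $\mathcal R$ is $\sum y_a\partial_{y_a}$, and $1+\sum y_a\partial_{y_a}$ is injective on homogeneous polynomials. So $1+\mathcal R$ preserves the order of vanishing at $0$. This proves the claim.

Now let $f_0=e^\top\pi_{t-1}\circ\cdots\circ\pi_0$ on $\{\|z\|<\rho/\theta\}$. Then $|f_0(z)|\le\theta\|z\|\le\rho$ and $df_0(0)=e^\top$. The Schwarz lemma on complex lines gives the first bound in (3) for $f_0$.

On $\{\|z\|<\rho/(2\theta)\}$, Cauchy's estimate gives $|df_0(z)u|\le2\theta\|u\|$. Applying the claim $t$ times, starting from $m=0$, shows that for fixed $u$ the function $z\mapsto df_0(z)F_0(z)u$ vanishes to order $t$. By the Schwarz lemma it is bounded by $4\theta(2\theta\|z\|/\rho)^t\|u\|$. Taking $u=X_i(z)$ gives the second bound for $f_0$.

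Finally, let $f=\chi(\theta\|z\|/\rho)f_0$, where $\chi$ is a smooth cutoff equal to $1$ on $[0,1/4]$ and to $0$ beyond $1/3$. Where $\|z\|\ge\rho/(4\theta)$, both bounds follow from $|f|\le\theta\|z\|$ and $|df(z)u|\le C\theta\|u\|$. ∎

### B.2 Proof of Theorem 1(b)

**Rank growth.** Let $r_j=\max_z\dim\Delta_j(z)$. Choose $r_j$ members of $\mathcal B_j$ whose exterior product $\omega_j$ is not identically zero. On the dense open set $\{\omega_j\ne0\}$ they form a frame of $\Delta_j$, and together with their pairwise brackets they span $\Delta_{j+1}$. Thus $r_{j+1}\le r_j(r_j+1)/2\le r_j^2$, and

$$
r_{s-1}\le k^{2^{s-1}}<n.
$$

**Choice of the mean.** Members of $\mathcal B_j$ have degree at most $2^jd$, and $2^s\le n$. So the vector-valued polynomial $\Omega=\omega_0\otimes\cdots\otimes\omega_{s-1}$ has degree at most $N=n^2d$. Let $\mu$ maximize $|\Omega|$ on the closed real ball of radius $R$.

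Kellogg's inequality [10] states that a real polynomial $Q$ of degree at most $N$ satisfies $\max|\nabla Q|\le(N^2/R)\max|Q|$ on this ball. We iterate it and sum the Taylor series. For any coordinate $Q$ of $\Omega$ in a real orthonormal basis, and complex $z$ with $|z|<\rho:=R/(8nN^2)$, this gives

$$
|Q(\mu+z)-Q(\mu)|\le\big(\exp(2N^2|z|/R)-1\big)|\Omega(\mu)|\le\frac{|\Omega(\mu)|}{2n}.
$$

For each $j$, choose an orthonormal basis of $\mathbb R^n$ that starts with a basis of $\Delta_j(\mu)$. In the induced tensor basis, $\Omega(\mu)$ has exactly one nonzero coordinate. For $|z|<\rho$, this coordinate has modulus at least $|\Omega(\mu)|/2$, so each $\Delta_j(\mu+z)$ is a graph over $\Delta_j(\mu)$.

Let $F_j(z)$ be the projection onto this graph along $\Delta_j(\mu)^\perp$. By Cramer's rule, each nonzero entry of $F_j-P_j$ is, up to sign, another coordinate of $\Omega$ divided by the distinguished one. Each entry therefore has modulus at most $1/n$, and $|F_j|\le2$.

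**The test function.** Apply Lemma 1 with origin $\mu$, the Euclidean norm, $t=s$ and a unit vector $e\perp\Delta_{s-1}(\mu)$. Note that $\theta\le n^2$.

Let $p=\mathcal N(\mu,I)$, $U=B(\mu,2\sqrt n)$ and $z=x-\mu$. By rotation invariance,

$$
\operatorname{Var}_{p_U}(e^\top z)\ge\frac1n\Big(\mathbb E_p|z|^2-\frac{\mathbb E_p|z|^4}{4n}\Big)\ge\frac12.\tag{4}
$$

If $R\ge(nd)^C$, then (3) gives $|f-e^\top z|\le1/5$ on $U$. Hence $\operatorname{Var}_{p_U}f\ge1/4$.

By the Hermite recurrence, multiplication by a coordinate of $z$ has $L^2(p)$ norm at most $2\sqrt{D+1}$ on polynomials of degree at most $D$. It follows that

$$
\mathbb E_p|z|^{2s}|X_i|^2\le\big(4n(d+s)\big)^s\,\mathbb E_p|X_i|^2 .
$$

The second bound in (3) now yields

$$
\mathcal E_p(f)\le\big((nd)^C/R\big)^{2s}\sum_i\mathbb E_p|X_i|^2.
$$

Inserting $f$ into the definition of $K(v,\mu)$ and enlarging $C$ completes the proof. ∎

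## Appendix C. Proof of Theorem 2

Take $n$ large and substitute $x=n^{1/4}z$. After division by $n^{1/4}$, the three fields become

$$
X_i(z)=G_iz+g_i,\qquad g_i=b_i/\sqrt n,\qquad G_0=0.
$$

Here $G_1,G_2$ are independent GOE matrices with off-diagonal variance $1/n$. With probability tending to one,

$$
|G_i|\le3,\qquad|g_i^\top g_j-\delta_{ij}|\le n^{-0.4}.
$$

We condition throughout on vectors $g_i$ satisfying the second bound. The substitution preserves Assumption 1, with $L$ replaced by $n^{1/4}L$. The original energy is $\sqrt n$ times the new energy. For a word $w$ in the letters $1,2$, write $G_w$ for the corresponding matrix product.

### C.1 Exploring the Matrices

Fix at most three linearly independent deterministic vectors, called *roots*, and an integer $\ell$ with $2^\ell\le2n^{0.9}$. A *node* is a root together with a word of length at most $\ell$. The $i$-child of a node is obtained by attaching the letter $i$. For each root, letters are attached either always on the left or always on the right.

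Order the nodes by length, then by root, then lexicographically. Taking $i$-children preserves this order.

We construct orthonormal vectors $\lambda_\nu$ by Gram–Schmidt in this order. At a root, the input is the root vector. At the $i$-child $\nu$ of a node $\nu^-$, the input is $G_i\lambda_{\nu^-}$. Let $\chi_\nu$ be the norm of the component of the input orthogonal to all earlier vectors.

Each step reveals $G_i$ on a vector orthogonal to those on which it has already been revealed. By orthogonal invariance and induction, the compression of $G_i$ to the complement of the revealed vectors remains GOE, conditionally on the past. This gives the first two facts below.

- **(E1)** For non-root nodes, the variables $n\chi_\nu^2$ are independent chi-square variables with $n-O(2^\ell)$ degrees of freedom.
- **(E2)** Given the exploration, the compressions of $G_1,G_2$ to the orthogonal complement of the vectors of length less than $\ell$ are independent GOE matrices, with off-diagonal variance $1/n$.
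- **(E3)** If $\nu$ is reached from a root $u$ by attaching $i_1,\dots,i_r$ in turn, then $G_{i_r}\cdots G_{i_1}u$ equals $\beta_\nu\lambda_\nu$ plus a combination of earlier vectors. Here $\beta_\nu$ is the product of the $\chi$'s from the root to $\nu$.

Fact (E3) follows by induction from the order-preserving property.

### C.2 Proof of the Upper Bounds

**Many shallow brackets.** The *leading word* of a homogeneous noncommutative polynomial is its lexicographically largest word.

The standard bracketing of a Lyndon word equals that word plus a combination of larger words of the same length [17, Theorem 5.1]. For $m\ge4$ there are at least $2^m/(2m)$ binary Lyndon words of length $m$. Exchanging the two letters gives this many brackets of degree $m$ with distinct leading words, each with coefficient one.

If $Y,Z$ have equal degree and leading words $w>w'$, then $[Y,Z]$ has leading word $ww'$. One round of pairwise brackets therefore turns $N\ge2$ such elements into at least $N^2/4$.

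Choose $j$ so that $100\le1.8\log_2n/2^j<200$, and let $m$ be the integer part of this ratio. After $j$ rounds we have a family $\mathcal Z$ of brackets of even degree $D=m2^j$, with distinct leading words. Their nesting depth is at most $j+200$, and

$$
1.78\log_2n\le D\le1.8\log_2n,\qquad n^2\ge|\mathcal Z|\ge\big(2^m/(8m)\big)^{2^j}\ge2^{0.9D}\ge n^{1.6}.
$$

Put $\ell=D/2+1$ and $u=g_0/|g_0|$. We consider the matrices

$$
Q=G_aG_1Z(G_1,G_2)G_{a'},\qquad Z\in\mathcal Z,\quad a,a'\in\{1,2\},
$$

which have degree $2\ell+1$.

**One test direction.** Fix a unit vector $e$ with $|e^\top u|\le1/2$. Explore from the roots $u$ and $e$, in this order, attaching letters on the left for $u$ and on the right for $e$. The two roots have $\chi=1$ and $\chi\ge1/2$, respectively.

Define the *loss* at a non-root node to be $\log_+(1/(2\chi_\nu))$. By (E1) and the chi-square lower tail bound, $\mathbb P(\chi_\nu\le y)\le(2y)^{0.95n}$ for $y\le1/2$. Hence $\mathbb E\exp(0.9n\cdot\text{loss})\le19$ at each node. There are fewer than $n$ nodes, so the total loss exceeds $30\log n$ with probability at most $19^nn^{-27n}$.

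Suppose it does not. At each root, choose the child whose subtree has the smaller total loss. Let $a$ be the chosen letter for $e$, and $a'$ the chosen letter for $u$. The two chosen subtrees have combined loss at most $15\log n$. Any nodes $(e,w)$ and $(u,w')$ of length $\ell$ in these subtrees therefore satisfy

$$
\beta_{(e,w)}\beta_{(u,w')}\ge2^{-2\ell-1}n^{-15}\ge n^{-17}.\tag{5}
$$

For words $w,w'$ of length $\ell$, put $\xi_{wiw'}=\lambda_{(e,w)}^\top G_i\lambda_{(u,w')}$. Extend the $\lambda_\nu$ to an orthonormal basis, and condition on the exploration and on all matrix entries other than these and their transposes. By (E2), the $\xi$'s are independent $\mathcal N(0,1/n)$ variables.

By (E3), $G_{w'}u$ has no component on the nodes of length $\ell$ descending from $e$. Applying (E3) also to $G_w^\top e$ gives

$$
e^\top G_wG_iG_{w'}u=\beta_{(e,w)}\beta_{(u,w')}\,\xi_{wiw'}+\big(\text{an affine function of the }\xi\text{'s with smaller index}\big).
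$$

List the matrices $Q$ with the chosen $a,a'$ in increasing order of leading word. Each $e^\top Qu$ then contains a Gaussian variable absent from all its predecessors. By (5), its coefficient is at least $n^{-17}$. So, conditionally on the variables with smaller index, $|e^\top Qu|\le2n^{-20}$ has probability at most $1/2$. Consequently,

$$
\mathbb P\Big(\max_Q|e^\top Qu|\le2n^{-20}\Big)\le19^nn^{-27n}+2^{-n^{1.6}}.\tag{6}
$$

**All test directions.** When $|G_i|\le3$, we have $|Q|\le6^{2\ell+1}\le n^5$. The unit vectors with $|e^\top u|\le1/2$ have an $n^{-25}$-net of size at most $(3n^{25})^n$. The sum of (6) over this net tends to zero.

Thus, with probability tending to one, every unit vector has inner product of modulus at least $n^{-20}$ with $u$ or with some $Qu$. The matrix having these vectors as columns has least singular value at least $n^{-20}$. Each coordinate vector is then a combination of at most $4n^2+1$ of them, with coefficients bounded by $n^{20}$.

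The translation with vector $Qg_0$ is the matrix commutator

$$
[X_a,[X_1,[Z(X_1,X_2),[X_{a'},X_0]]]].
$$

It has $O(\log n)$ letters. Dividing the generators by $5$ and halving each bracket therefore changes it by only a polynomial factor. Proposition 1(ii) applies to the fields $X_i/5$, with $t=\lceil\log_2\log_2n\rceil+C$ and $M=n^C$. This proves (a).

In the original variables, $\sum_i\mathbb E|\nabla v_i|^2\le n^C$ under the standard Gaussian. So (a) also gives the upper bound in (b). ∎

### C.3 Proof of the Lower Bound

The data law is now $\mathcal N(0,n^{-1/2}I)$, whose typical points have Euclidean norm $n^{1/4}$. To apply Lemma 1, we construct a norm in which these points are small.

Let $\ell=\lfloor c\log n\rfloor$, with $c$ so small that each factor $C^\ell$ below is at most $n^{0.01}$. Explore from $g_0,g_1,g_2$, attaching letters on the left, and write $i\nu$ for the $i$-child of $\nu$.

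**Conditioning of short products.** Let $\nu$ have length less than $\ell$. The vector $G_i\lambda_\nu$ has coefficient $\chi_{i\nu}$ on $\lambda_{i\nu}$. If $\nu$ is an $i$-child, symmetry gives the coefficient $\chi_\nu$ on $\lambda_{\nu^-}$. Every other coefficient is either zero or, when first revealed, a centered Gaussian of conditional variance at most $2/n$.

By (E1) and a union bound, with probability tending to one,

$$
G_i\lambda_\nu=\lambda_{i\nu}+\mathbf 1_{\{\nu\text{ is an }i\text{-child}\}}\lambda_{\nu^-}+O(2^\ell n^{-0.4})\tag{7}
$$

for all such $\nu$ and $i=1,2$.

Define $Y_\nu\in\mathfrak a$ to be $X_a$ at the root $g_a$, and continue with matrix products:

$$
Y_{i\nu}=X_iY_\nu-\mathbf 1_{\{\nu\text{ is an }i\text{-child}\}}Y_{\nu^-}.
$$

As a field, the product $X_iY$ equals $G_iY(z)$; in particular, $X_0Y=0$. So the $Y_\nu$ span all products of at most $\ell+1$ generators. Their span contains $\mathcal B_j$ for all $j<t:=\lfloor\log_2\ell\rfloor$.

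By (7) and induction, $|Y_\nu(0)-\lambda_\nu|\le C^\ell n^{-0.4}$. Hence, for complex coefficients $c_\nu$,

$$
\Big|\sum c_\nu Y_\nu(0)\Big|\ge\frac12\Big(\sum|c_\nu|^2\Big)^{1/2}.\tag{8}
$$

**An adapted norm.** Choose a unit vector $e$ orthogonal to all the $Y_\nu(0)$. Let $P$ be the orthogonal projection onto the span of $e$ and these vectors. Define

$$
\|z\|^2=\frac{|z|^2}n+\sum_w100^{-|w|}\,|PG_wz|^2,
$$

where the sum is over all words, including the empty word. From $|G_i|\le3$ we obtain

$$
|Pz|\le\|z\|\le1.2|z|,\qquad\|G_iz\|\le10\|z\|.
$$

The trace of this quadratic form is at most $1+2\operatorname{rank}P\le C^\ell$.

By (8), every field $W$ in the complex span of the $Y_\nu$ is determined by $W(0)$ and satisfies

$$
\|W(z)-W(0)\|\le C^\ell\,|W(0)|\,\|z\|.
$$

For $j<t$, let $J_j(z)$ be the linear map $W(0)\mapsto W(z)$, where $W$ ranges over the span of $\mathcal B_j$. There is $\rho\in[n^{-0.01},1]$ such that $\|J_j(z)b-b\|\le|b|/5$ whenever $\|z\|<\rho$.

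On this ball, $P_jJ_j$ is invertible on $\Delta_j(0)$, and its inverse has Euclidean norm at most $5/4$. The function $F_j=J_j(P_jJ_j)^{-1}P_j$ has $\|F_j\|\le1.4\cdot5/4<2$ and meets the other hypotheses of Lemma 1. Let $f$ be the function supplied by that lemma. Note that $\theta=3^t$ is at most a power of $\log n$.

**Conclusion.** Under the data law, $\mathbb E\|z\|^2\le n^{-0.49}$. Gaussian moment comparison gives $\mathbb E\|z\|^{2m}\le(2m\,n^{-0.49})^m$ for every positive integer $m$.

The first bound in (3) shows that $\|f-e^\top z\|_{L^2}=o(n^{-1/4})$. Together with (4), rescaled, this gives $\operatorname{Var}_{p_U}f\ge n^{-1/2}/4$.

On the support of $f$ we have $\|X_i(z)\|\le C$. The second bound in (3) therefore gives

$$
\mathcal E_p(f)\le C\theta^2\big(C\theta^2\,t\,n^{0.02-0.49}\big)^t\le n^{-0.4t}.
$$

In the original variables the energy is multiplied by $\sqrt n$, and the normalizing factor in $K$ is at least $(|b_1|^2+|b_2|^2)/n\ge1$. Thus, with or without $v_0$,

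$$
K(v,0)\ge\tfrac14\,n^{0.4t-1}\ge n^{c\log\log n}.\qquad∎
$$
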